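\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\mset}[1]{\{\!\!\{ #1 \}\!\!\}}
\newcommand{\rel}{{\succsim}}
\newcommand{\beats}{\vartriangleright}

\title{Overruling a Dissenting Ranking of Coalitions\\ in a Finite Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suzuki (2026) showed that, with infinitely many individuals, five axioms single out one extension of Lex-cel to profiles of coalitional rankings. Under this solution, Pareto-extension Lex-cel, one dissenting ranking blocks any number of others. We show that uniqueness fails for every finite number $m\geq3$ of individuals, and we determine how far the veto can be relaxed under the same five axioms. The least ratio of supporting to dissenting rankings beyond which a solution can always follow the supporters is exactly $2^{m-1}$. It is exactly $c\,2^{m-2}$ if social cycles of length at most $c$ are excluded, for $2\leq c\leq m$. If the social ranking must be quasi-transitive, the optimal ratio is still finite but doubly exponential, namely $2^{(1+o(1))2^m}$. It becomes infinite if independence of nondiscriminating sets is required together with quasi-transitivity.
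\end{abstract}

\section{Introduction}

We study when a majority of indicators may overrule a minority, if each indicator ranks coalitions and the aim is to rank individuals. For one indicator, this is the social ranking problem \cite{MO}. A standard solution is Lex-cel \cite{BLM}, which compares two individuals by their appearances in the best class of coalitions, then in the next class, and so on.

Suzuki \cite{S} recently developed a model with several indicators. After six impossibility theorems, that paper reaches one positive result \cite[Theorem 7]{S}: five axioms characterize \emph{Pareto-extension Lex-cel} (PEL). This solution places $x$ above $y$ when Lex-cel does so for some indicator and does the opposite for none. Every indicator therefore has a veto.

\begin{example}\label{ex:intro}
A department has three researchers, $1$, $2$, and $3$. There are $p$ indicators that report $\{1\}\succ\{2\}$, and one that reports $\{2\}\succ\{1\}$. PEL declares $1$ and $2$ indifferent, however large $p$ is. Must the department accept this if it accepts the five axioms?
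\end{example}

It need not. The characterization assumes infinitely many individuals, and its proof repeatedly brings in new ones. In applications, and in single-indicator work such as \cite{BLM,SAM}, the population is finite. We keep the axioms and let the population have $m$ members. We measure what remains of the veto by the \emph{blocking ratio}: the supremum of the number of supporting indicators per dissenting indicator, over all cases in which the supporters do not prevail.

We have two main results. The first is the exact optimum when cycles of length at most $c$ are forbidden, which is $c\,2^{m-2}$ (Section \ref{sec:cycles}). It is attained by a solution whose majority requirement falls as the indicators rank more coalitions. For $c=2$, which imposes no restriction, this solution is simple majority whenever all coalitions are ranked.

The second concerns quasi-transitivity, the rationality property of PEL (Section \ref{sec:qt}). We construct a quasi-transitive solution that satisfies the five axioms and has blocking ratio at most $3\cdot2^{2^m}$. We then prove that the exponent $2^m$ is asymptotically optimal. Acyclicity and quasi-transitivity thus have very different costs. With eleven individuals, the optimal ratio under acyclicity is $5632$, whereas under quasi-transitivity it is at least $2^{240}$.

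\paragraph{Related literature}
The closest work is \cite{S}, from which we take the model and the axioms. Besides PEL, it considers majority and supermajority extensions of Lex-cel, and shows that the majority extension violates quasi-consistency, one of the five axioms. It does not treat finite populations. Consistency under merging, for a single indicator, is studied in \cite{SH,SAM}.

Our question has classical counterparts in preference aggregation. There, a supermajority rule avoids cycles of length at most $c$ if it demands more than $c-1$ supporters per opponent, and this is sharp \cite{C,FG}. We use the counting argument and the cyclic profile behind that result; the factor $2^{m-2}$ comes from merging, which has no classical analog. PEL is modeled on Sen's rule \cite{Sen}, and Gibbard \cite{G} showed that quasi-transitivity forces vetoes under Arrow's other conditions. Our doubly exponential bounds concern solutions that need not satisfy the analog of Arrow's independence. Measuring a rule by the least quota that guarantees victory is also the approach of \cite{KN}. Our constructions add up one weight per indicator, as do the scoring and balance rules of variable-population voting \cite{P}. The additional task here is to find weights that are compatible with merging.

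\paragraph{Roadmap of the paper}
Section \ref{sec:model} sets out the model. Sections \ref{sec:cycles} and \ref{sec:qt} state and discuss the results, and Section \ref{sec:conclusion} summarizes them. The theorems are proved in the Appendix.

\section{Model}\label{sec:model}

\subsection{Basic model}

Let $X$ be a set of $m$ individuals, where $3\leq m<\infty$, and let $\mathcal X=2^X$ be the set of \emph{coalitions}. Throughout,
\[N:=2^m,\qquad M:=2^{m-2},\qquad [n]:=\{1,\dots,n\}.\]
Given distinct $x,y\in X$, a coalition is \emph{$x$-only} if it contains $x$ but not $y$, \emph{$y$-only} in the opposite case, and \emph{nondiscriminating} otherwise. There are $M$ coalitions of each of the first two kinds.

A \emph{power relation} $\rel$ is a weak order on a nonempty set $\mathcal D(\rel)\subseteq\mathcal X$, its \emph{domain}. We list its equivalence classes from best to worst as $\Sigma_1\succ\dots\succ\Sigma_l$. A \emph{profile} $\pi=\mset{\rel_1,\dots,\rel_n}$ is a nonempty finite multiset of power relations.\footnote{The results also hold if the empty relation and the empty profile are allowed. The lower bounds never use them, and the constructions can give them weight zero.} We write $\pi+\pi'$ for the multiset sum and $k\pi$ for $k$ copies of $\pi$, and we identify $\rel$ with $\mset{\rel}$. A \emph{social ranking solution} (SRS) $R$ assigns to each profile a complete binary relation $R_\pi$ on $X$, whose asymmetric part is $P_\pi$.

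Let $\theta_\rel(z)=(z_1,\dots,z_l)$, where $z_j$ counts the coalitions in $\Sigma_j$ that contain $z$. Lex-cel compares these vectors lexicographically. We say that $\rel$ \emph{supports}, \emph{opposes}, or \emph{abstains on} $(x,y)$ according as $\theta_\rel(x)$ is lexicographically greater than, less than, or equal to $\theta_\rel(y)$. The numbers of supporters and opponents in $\pi$ are $p_\pi(x,y)$ and $q_\pi(x,y)$. Under PEL, $xP_\pi y$ holds exactly when $p_\pi(x,y)>0=q_\pi(x,y)$.

For $\rel_1,\rel_2$ with disjoint domains, the set $\rel_1\oplus\rel_2$ of \emph{merging sums} consists of the weak orders on $\mathcal D(\rel_1)\cup\mathcal D(\rel_2)$ that restrict to $\rel_1$ and $\rel_2$. For profiles of equal size, $\pi\in\pi_1\oplus\pi_2$ means that $\pi$ arises by matching the members of $\pi_1$ one-to-one with those of $\pi_2$ and taking a merging sum of each matched pair.

\subsection{Axioms}

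If $\tau$ is a permutation of $\mathcal X$, then $\rel^\tau$ and $\pi^\tau$ result from replacing each coalition $S$ by $\tau(S)$. A permutation of $X$ acts through the permutation of $\mathcal X$ that it induces. The following are the five axioms of \cite[Theorem 7]{S}.

\begin{definition}
An SRS is \emph{admissible} if the following hold for all profiles and all distinct $x,y$.
\begin{itemize}
\item \emph{Lex-cel extension} (LE): $xP_\rel y$ if and only if $\rel$ supports $(x,y)$.
\item \emph{Quasi-consistency} (QCON): if $xP_{\pi_1}y$, $xP_{\pi_2}y$, and $\pi\in\pi_1\oplus\pi_2$, then $xP_\pi y$.
\item \emph{Quasi-union consistency} (QUCON): if $xP_{\pi_1}y$ and $xP_{\pi_2}y$, then $xP_{\pi_1+\pi_2}y$.
\item \emph{Weak coalitional anonymity} (WCA): $R_\pi$ and $R_{\pi^\tau}$ agree on $\{x,y\}$ whenever $\tau$ is \emph{$\{x,y\}$-invariant}, that is, $\tau(S)\cap\{x,y\}=S\cap\{x,y\}$ for all $S$.
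\item \emph{Independence of symmetric power relations} (ISPR): $R_\pi$ and $R_{\pi+\rel}$ agree on $\{x,y\}$ whenever $\rel$ is unchanged by transposing $x$ and $y$.
\end{itemize}
\end{definition}

We also use some complementary axioms. \emph{Neutrality} (NT) requires $xR_\pi y\Leftrightarrow\sigma(x)R_{\pi^\sigma}\sigma(y)$ for every permutation $\sigma$ of $X$. \emph{Independence of nondiscriminating sets} (INDS) requires the comparison of $x$ and $y$ to stay the same when each power relation is replaced by one with the same domain and the same order on the $x$-only and $y$-only coalitions taken together.

\emph{Transitivity} (TR) requires every $R_\pi$ to be transitive, and \emph{quasi-transitivity} (QT) requires every $P_\pi$ to be transitive. For $2\leq c\leq m$, \emph{$c$-acyclicity} requires that no $P_\pi$ have a cycle of length at most $c$. It is automatic for $c=2$. It is triple-acyclicity (TA) for $c=3$, and acyclicity for $c=m$.

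\subsection{The blocking ratio}

\begin{definition}
The \emph{blocking ratio} of an SRS $R$ is
\[\beta(R):=\sup\left\{\frac{p_\pi(x,y)}{q_\pi(x,y)}\;\middle|\;q_\pi(x,y)\geq1\text{ and not }xP_\pi y\right\},\]
where $\pi$ ranges over all profiles and $x,y$ over distinct individuals.
\end{definition}

Thus $\beta(R)$ is the least $b$ for which $R$ guarantees that more than $b$ supporters per opponent always prevail. It is a worst-case measure, and smaller majorities may prevail at particular profiles. The blocking ratio of PEL is infinite.

\section{Overruling without cycles}\label{sec:cycles}

Let $a_\rel(x,y)$ be the number of $x$-only coalitions in $\mathcal D(\rel)$.

\begin{definition}
For $2\leq c\leq m$, \emph{coverage Lex-cel} $R^c$ is given by
\[xP^c_\pi y\iff\sum_{\substack{\rel\in\pi\text{ not}\\\text{abstaining on }(x,y)}}\frac{a_\rel(x,y)}{M}>c\,q_\pi(x,y),\]
with indifference when neither individual is placed above the other.
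\end{definition}

\begin{theorem}\label{thm:cycles}
Let $2\leq c\leq m$.
\begin{enumerate}
\item Every $c$-acyclic SRS $R$ satisfying QCON has $\beta(R)\geq c\,2^{m-2}$.
\item $R^c$ is an admissible, $c$-acyclic SRS satisfying NT and INDS, and $\beta(R^c)=c\,2^{m-2}$.
\end{enumerate}
\end{theorem}

In particular, the five axioms characterize PEL for no finite $m\geq3$, even if NT, INDS, and acyclicity are added.

The definition is designed around the effect of merging. Merging two profiles can double the share of opponents, which is why a fixed quota conflicts with QCON. But merging also adds up the numbers of ranked coalitions, and $R^c$ tolerates opposition in proportion to these numbers.

If every indicator ranks all coalitions, then $xP^c_\pi y$ reduces to the classical quota $p_\pi(x,y)>(c-1)q_\pi(x,y)$. If instead the profile is fixed and $m$ grows, then $R^c$ eventually agrees with PEL. In Example \ref{ex:intro}, $R^2$ places researcher $1$ above researcher $2$ exactly when $p\geq4$.

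\section{Overruling under quasi-transitivity}\label{sec:qt}

\subsection{A quasi-transitive solution without a veto}

For $\rel:\Sigma_1\succ\dots\succ\Sigma_l$, we read $\theta_\rel(z)=(z_1,\dots,z_l)$ as an integer in a mixed base:
\[s_\rel(z):=\sum_{j=1}^l z_j\prod_{i=j+1}^l(|\Sigma_i|+1),\qquad g_\rel(x,y):=s_\rel(x)-s_\rel(y).\]

\begin{definition}
\emph{Penalized Lex-cel} $R^*$ is given by
\[xP^*_\pi y\iff\sum_{\rel\in\pi}g_\rel(x,y)>\sum_{\substack{\rel\in\pi\\\text{opposing }(x,y)}}3\left(2^N-2^{|\mathcal D(\rel)|}\right),\]
with indifference when neither individual is placed above the other.
\end{definition}

\begin{theorem}\label{thm:upper}
$R^*$ is an admissible SRS satisfying NT and QT, and $\beta(R^*)\leq3\cdot2^{2^m}$.
\end{theorem}

\subsection{A doubly exponential lower bound}

The size of this bound might seem to be an artifact of encoding a lexicographic order by integers. The next theorem shows that it is not. It applies to all admissible quasi-transitive solutions, whether or not they are defined by scores.

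\begin{theorem}\label{thm:lower}
Let $R$ be an admissible SRS satisfying QT. For every positive multiple $k$ of $8$,
\[\log_2\beta(R)\geq(k-2)\left\lfloor\frac{2^m-2^{k+2}-8k}{k+16}\right\rfloor.\]
\end{theorem}

For $m=11$ and $k=8$, the right-hand side is $240$.

\begin{corollary}\label{cor}
Let $\beta_{QT}(m)$ be the infimum of $\beta(R)$ over admissible SRSs satisfying QT. Then
\[\bigl(1-O(1/m)\bigr)\,2^m\leq\log_2\beta_{QT}(m)\leq2^m+2.\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For $m\geq16$, take $k=8\lfloor m/16\rfloor$, so that $m/2-8<k\leq m/2$. The bound of Theorem \ref{thm:lower} is then at least $(1-36/m)2^m-O(2^{m/2})$.
\end{proof}

The proof of Theorem \ref{thm:lower} is an amplification. Suppose that a group of supporters overrules a group of opponents. We build a chain of comparisons in which the same supporters overrule $L=2^{k-2}$ such groups, one at a time. By QT, they overrule all the groups at once. By QCON, the $L$ groups can then be enlarged into copies of a single ranking, so that the argument can be repeated. Each round multiplies the opposition by $L$, but adds only $k$ coalitions to the supporting ranking and two to the opposing one. For the choice of $k$ above, the rounds continue until almost all $2^m$ coalitions are in use.

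\subsection{Discussion}

\paragraph{Coverage}
The extremal profiles for Theorem \ref{thm:cycles} contain very short rankings. We can also quantify the benefit of longer ones. For $a\in[M]$, define $\beta_a(R)$ like $\beta(R)$, but only over cases in which every member of $\pi$ ranks exactly $a$ $x$-only and $a$ $y$-only coalitions.

\begin{proposition}\label{prop:coverage}
Every SRS $R$ satisfying QCON has $\beta_a(R)\geq2\lfloor M/a\rfloor-1$, while $\beta_a(R^2)\leq2M/a-1$. Hence $R^2$ is optimal simultaneously for all $a$ dividing $M$.
\end{proposition}

\begin{proof}
With $p$ supporters and $q$ opponents, $xP^2_\pi y$ means $a(p+q)>2Mq$. This gives the upper bound.

Let $K=\lfloor M/a\rfloor$. Choose disjoint sets $\Gamma_1,\dots,\Gamma_K$ of $x$-only coalitions and $\Delta_1,\dots,\Delta_K$ of $y$-only coalitions, each of size $a$. Consider
\[\pi:\begin{cases}\Gamma_1\succ\Delta_1\succ\dots\succ\Gamma_K\succ\Delta_K,\\ \Delta_1\succ\Gamma_1\succ\dots\succ\Delta_K\succ\Gamma_K.\end{cases}\]
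Split the first relation into the $K$ relations $\Gamma_j\succ\Delta_j$. Split the second into $\Delta_1\succ\Gamma_K$ and the $K-1$ relations $\Gamma_j\succ\Delta_{j+1}$. This yields $2K-1$ supporters of $(x,y)$ and one opponent. If $\beta_a(R)<2K-1$, then Lemma \ref{lem:split} in the Appendix gives $xP_{K\pi}y$. The same argument with $x$ and $y$ exchanged gives $yP_{K\pi}x$, a contradiction.
\end{proof}

\paragraph{Stronger requirements}
$R^c$ satisfies INDS and $R^*$ satisfies QT, while PEL satisfies both. A finite blocking ratio is incompatible with having both, and TR cannot be obtained at all.

\begin{proposition}\label{prop:ends}
Every admissible SRS satisfying QT and INDS has an infinite blocking ratio. No admissible SRS satisfies TR.
\end{proposition}

\begin{proof}
The first statement follows the oligarchy argument \cite{G}. Suppose $\beta(R)<\infty$ and fix an integer $n>\beta(R)+1$. Fix three individuals, and consider profiles of $n$ linear orders of their three singletons. Call $q$ \emph{tolerated} if $uP_\pi v$ holds for every such profile and every pair $(u,v)$ of these individuals with exactly $q$ opponents. By the choice of $n$, the number $1$ is tolerated.

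Let $q<n$ be tolerated, and name the individuals $u,v,w$ in any order. Take $q$ orders $\{v\}\succ\{w\}\succ\{u\}$, one order $\{w\}\succ\{u\}\succ\{v\}$, and $n-q-1$ orders $\{u\}\succ\{v\}\succ\{w\}$. Then $uP_\pi v$ and $vP_\pi w$, so $uP_\pi w$, although $(u,w)$ has $q+1$ opponents. By INDS, $q+1$ is tolerated. Hence $n$ is tolerated, contrary to LE and QUCON.

For the second statement, let $\pi=\rel_1+\rel_2$, where $\rel_1$ is $\{x\}\succ\{y\}$ and $\rel_2$ is $\{z\}\succ\{x,z\}$. Lex-cel orders these individuals as $x,y,z$ under $\rel_1$, and as $z,x,y$ under $\rel_2$. So $xP_\pi y$ by LE and QUCON, and TR would give $xP_\pi z$ or $zP_\pi y$. For every $\rel\in\rel_1\oplus\rel_2$, we have $2\rel\in\pi\oplus\pi$. If $xP_\pi z$, let $\rel$ place $\rel_2$ above $\rel_1$. QCON gives $xP_{2\rel}z$, whereas LE and QUCON give $zP_{2\rel}x$. If $zP_\pi y$, placing $\rel_1$ above $\rel_2$ gives a contradiction in the same way.
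\end{proof}

\section{Conclusion}\label{sec:conclusion}

Table \ref{table} collects the results. In a finite population, the five axioms of \cite{S} no longer force a veto, but they still force a large blocking ratio. Its size depends sharply on the rationality required of the social ranking. The values under $c$-acyclicity are exact. Under QT we have determined the leading term of the exponent, and the exact value remains open.

\begin{table}[ht]
\centering
\caption{Optimal blocking ratio of an admissible SRS with $m\geq3$ individuals}\label{table}
\begin{tabular}{llll}
\toprule
Further axioms & Optimal ratio & Solution & Result\\
\midrule
None & $2^{m-1}$ & $R^2$ & Theorem \ref{thm:cycles}\\
TA & $3\cdot2^{m-2}$ & $R^3$ & Theorem \ref{thm:cycles}\\
Acyclicity & $m\,2^{m-2}$ & $R^m$ & Theorem \ref{thm:cycles}\\
QT & $2^{(1+o(1))2^m}$ & $R^*$ & Corollary \ref{cor}\\
QT and INDS & $\infty$ & PEL & Proposition \ref{prop:ends}\\
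TR & No such SRS & & Proposition \ref{prop:ends}\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Proofs of the theorems}

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:split}
Let $R$ satisfy QCON, and let $\pi=\mset{\rel_1,\dots,\rel_n}$. Partition each $\mathcal D(\rel_i)$ into $K$ nonempty parts, and let $\pi_0$ be the profile of the $nK$ restrictions to these parts. If $xP_{\pi_0}y$, then $xP_{K\pi}y$.
\end{lemma}

\begin{proof}
Index the parts as $\mathcal D_{i,j}$ with $j\in\mathbb Z/K\mathbb Z$. For $0\leq t<K$, let $\pi_t$ contain, for each $(i,j)$, the restriction of $\rel_i$ to $\mathcal D_{i,j}\cup\dots\cup\mathcal D_{i,j+t}$. For $t\geq1$, matching member $(i,j)$ of $\pi_{t-1}$ with member $(i,j+t)$ of $\pi_0$ shows that $\pi_t\in\pi_{t-1}\oplus\pi_0$. By induction, $xP_{\pi_t}y$ for every $t$. Finally, $\pi_{K-1}=K\pi$.
\end{proof}

Statement 1 of the next lemma is \cite[Lemma 1]{S}. We give a proof that needs no new individuals.

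\begin{lemma}\label{lem:basic}
Let $R$ be admissible, and fix a pair $(x,y)$ of distinct individuals.
\begin{enumerate}
\item If $\rel$ abstains, then $R_\pi$ and $R_{\pi+\rel}$ agree on $\{x,y\}$.
\item If $xP_\pi y$ and $\pi'$ contains no opponent, then $xP_{\pi+\pi'}y$. Moreover, $x$ is placed above $y$ at every profile with a supporter and no opponent.
\item Let $xP_\pi y$, where $\pi=\mset{\rel_1,\dots,\rel_n}$. For each $i$, let $\rel_i'\in\rel_i\oplus Z_i$, where $Z_i$ is a power relation that does not oppose $(x,y)$. Then $xP_{2\pi'}y$, where $\pi'=\mset{\rel'_1,\dots,\rel'_n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\sigma$ transpose $x$ and $y$. Each class of $\rel$ contains equally many $x$-only and $y$-only coalitions. Hence some permutation $\tau$, moving only $y$-only coalitions, maps the $y$-only coalitions of each class onto the $\sigma$-images of its $x$-only coalitions. Then $\rel^\tau$ is unchanged by $\sigma$. By WCA, ISPR, and WCA again, the comparison of $x$ and $y$ is the same at $\pi+\rel$, $\pi^\tau+\rel^\tau$, $\pi^\tau$, and $\pi$.

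2. Add the members of $\pi'$ one at a time, using statement 1 for those that abstain, and LE and QUCON for supporters. For the second assertion, start from a single supporter.

3. Let $\hat\pi=\pi+\mset{Z_1,\dots,Z_n}$. Statement 2 gives $xP_{\hat\pi}y$. Take two copies of $\hat\pi$ and match $\rel_i$ in each copy with $Z_i$ in the other. This shows that $2\pi'\in\hat\pi\oplus\hat\pi$, so QCON applies.
\end{proof}

\begin{lemma}\label{lem:weights}
Suppose that real weights $\varphi_\rel(x,y)$, defined for distinct $x,y$, satisfy the following.
\begin{enumerate}
\item[(F1)] $\varphi_\rel(x,y)$ is positive, negative, or zero according as $\rel$ supports, opposes, or abstains on $(x,y)$.
\item[(F2)] $\varphi_\rel(x,y)+\varphi_\rel(y,x)\leq0$.
\item[(F3)] $\varphi_{\rel^\tau}(x,y)=\varphi_\rel(x,y)=\varphi_{\rel^\sigma}(\sigma(x),\sigma(y))$ for all $\{x,y\}$-invariant $\tau$ and all permutations $\sigma$ of $X$.
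\item[(F4)] $\varphi_\rel(x,y)\geq\varphi_{\rel_1}(x,y)+\varphi_{\rel_2}(x,y)$ whenever $\rel\in\rel_1\oplus\rel_2$.
\end{enumerate}
Then $xP_\pi y\Leftrightarrow\sum_{\rel\in\pi}\varphi_\rel(x,y)>0$ defines an admissible SRS satisfying NT.
\end{lemma}

\begin{proof}
By (F2), $P_\pi$ is asymmetric, so it is the asymmetric part of a unique complete relation. (F1) gives LE. It also gives ISPR, because a symmetric relation abstains. (F3) gives WCA and NT, and (F4) gives QCON. QUCON holds because the sum is additive in $\pi$.
\end{proof}

The next lemma is a quantitative form of the consistency of Lex-cel \cite{SH}. We fix $(x,y)$ and omit it from the notation.

\begin{lemma}\label{lem:code}
The integer $g_\rel$ has the sign prescribed in (F1), and $|g_\rel|<2^{|\mathcal D(\rel)|}$. If $\rel\in\rel_1\oplus\rel_2$ and $g_{\rel_1},g_{\rel_2}\geq0$, then $g_\rel\geq g_{\rel_1}+g_{\rel_2}$.
\end{lemma}

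\begin{proof}
Since $0\leq z_j\leq|\Sigma_j|$, the $z_j$ are the digits of $s_\rel(z)$ in the mixed base $(|\Sigma_j|+1)_j$. So $s_\rel$ orders individuals as Lex-cel does, and $0\leq s_\rel(z)<\prod_j(|\Sigma_j|+1)\leq2^{|\mathcal D(\rel)|}$.

We prove the last assertion by induction on the number of classes of $\rel$, allowing empty relations, with $g=0$, for this purpose. Let $\Sigma$ be the worst class of $\rel$, and let $\Sigma^i=\Sigma\cap\mathcal D(\rel_i)$. Let $\delta_i$ be the number of $x$-only coalitions in $\Sigma^i$ minus the number of $y$-only ones. Let $g',g_1',g_2'$ be the values of $g$ for $\rel,\rel_1,\rel_2$ after deleting $\Sigma$. Whether or not $\Sigma^i$ is empty,
\[g_{\rel_i}=(|\Sigma^i|+1)g_i'+\delta_i.\]
Deleting the worst class cannot turn a non-opponent into an opponent, so $g_i'\geq0$. By induction, $g'\geq g_1'+g_2'$. Therefore
\[g_\rel=(|\Sigma|+1)g'+\delta_1+\delta_2\geq(|\Sigma|+1)(g_1'+g_2')+\delta_1+\delta_2\geq g_{\rel_1}+g_{\rel_2}.\qedhere\]
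\end{proof}

\subsection{Proof of Theorem \ref{thm:cycles}}

\textbf{Step 1: the lower bound.} Suppose $\beta(R)<cM$. Take distinct individuals $x_i$, $i\in\mathbb Z/c\mathbb Z$. Let $\rel_i$ be a linear order of all of $\mathcal X$ that begins with
\[\{x_i\}\succ\{x_{i+1}\}\succ\dots\succ\{x_{i+c-1}\},\]
and let $\pi$ consist of these $c$ orders. Fix $j$ and put $(x,y)=(x_j,x_{j+1})$. We partition each domain into $M+1$ parts.
\begin{itemize}
\item If $i\neq j+1$, then $\{x\}$ is above all $y$-only coalitions in $\rel_i$. One part consists of $\{x\}$ and all $y$-only coalitions. Each of the other $M-1$ $x$-only coalitions is a part by itself. The nondiscriminating coalitions form the last part. This gives $M$ supporters and one abstention.
\item If $i=j+1$, each $x$-only coalition is a part by itself, and the remaining coalitions form one part. This gives $M$ supporters and one opponent.
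\end{itemize}
The profile of all these restrictions has $cM$ supporters and one opponent, so $R$ places $x$ above $y$ there. By Lemma \ref{lem:split}, $x_jP_{(M+1)\pi}x_{j+1}$. The profile $(M+1)\pi$ does not depend on $j$, so we obtain a cycle of length $c$, a contradiction.

\medskip\noindent
\textbf{Step 2: the axioms for $R^c$.} This solution has the form of Lemma \ref{lem:weights}, with
\[\varphi_\rel(x,y)=\begin{cases}a_\rel(x,y)&\text{if $\rel$ supports }(x,y),\\0&\text{if $\rel$ abstains},\\a_\rel(x,y)-cM&\text{if $\rel$ opposes }(x,y).\end{cases}\]
We have $0\leq a_\rel\leq M$, and $a_\rel\geq1$ for a supporter. As $c\geq2$, (F1) and (F2) follow. (F3) is immediate.

For (F4), note that $a_\rel=a_{\rel_1}+a_{\rel_2}$. If $\rel_1$ or $\rel_2$ opposes, then $\varphi_{\rel_1}+\varphi_{\rel_2}\leq a_\rel-cM\leq\varphi_\rel$. If neither opposes and at least one supports, then $\rel$ supports by Lemma \ref{lem:code}, and $\varphi_\rel=a_\rel\geq\varphi_{\rel_1}+\varphi_{\rel_2}$. If both abstain, so does $\rel$.

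INDS holds because $\varphi_\rel(x,y)$ depends only on the restriction of $\rel$ to the $x$-only and $y$-only coalitions.

\medskip\noindent
\textbf{Step 3: cycles and the ratio.} Arrange $j\leq c$ distinct individuals in a circle. Let $n$ be the number of members of $\pi$ under which Lex-cel does not tie all of them. Since Lex-cel is transitive, each such member opposes some consecutive pair. So some consecutive pair has at least $n/c$ opponents. At most $n$ members do not abstain on this pair, so its total weight is at most $nM-cM\cdot n/c=0$. The circle is therefore not a cycle of $P^c_\pi$.

With $p$ supporters and $q$ opponents, the total weight is at least $p-cMq$. Hence $\beta(R^c)\leq cM$, and Step 1 gives equality.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

Write $d=|\mathcal D(\rel)|$. The solution $R^*$ has the form of Lemma \ref{lem:weights}, with
\[\varphi_\rel(x,y)=g_\rel(x,y)-3(2^N-2^d)\,\mathbf 1[g_\rel(x,y)<0].\]
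Since $d\leq N$, conditions (F1)--(F3) follow from Lemma \ref{lem:code} and the definition of $g$. Lemma \ref{lem:code} also gives, for every $\rel$,
\begin{equation}\label{eq:low}
\varphi_\rel(x,y)\geq2\cdot2^d-3\cdot2^N.
\end{equation}
For (F4), let $d_i=|\mathcal D(\rel_i)|$, so that $d_1,d_2\leq d-1$. If neither $\rel_i$ opposes, Lemma \ref{lem:code} applies. If, say, $\rel_1$ opposes, then
\[\varphi_{\rel_1}+\varphi_{\rel_2}\leq-3(2^N-2^{d_1})+2^{d_2}\leq2\cdot2^d-3\cdot2^N\leq\varphi_\rel.\]
Thus $R^*$ is admissible and satisfies NT.

For distinct $x,y,z$, we have $g_\rel(x,z)=g_\rel(x,y)+g_\rel(y,z)$. If the left-hand side is negative, so is a term on the right. Hence $\varphi_\rel(x,z)\geq\varphi_\rel(x,y)+\varphi_\rel(y,z)$, and summing over $\pi$ gives QT. Finally, a supporter has weight at least $1$, and by \eqref{eq:low} an opponent has weight at least $-3\cdot2^N$. So $\beta(R^*)\leq3\cdot2^N$.\qed

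\subsection{Proof of Theorem \ref{thm:lower}}

Let $T$ be the integer part in the statement, and let $L:=2^{k-2}$. We must show that $\beta(R)\geq L^T$. By Theorem \ref{thm:cycles}, $\beta(R)\geq1$, so we may assume $T\geq1$ and $\beta(R)<\infty$. Put $r:=\lfloor\beta(R)\rfloor+1$. The definition of $T$ gives
\begin{equation}\label{eq:room}
\frac{Tk}{8}+2T+2L+k\leq\frac N8.
\end{equation}

\noindent
\textbf{Step 1: virtual individuals.} We need chains of comparisons that are much longer than $m$. To build them, we describe an individual only by the set of ranked coalitions to which it belongs.

Let $E$ be a finite set, whose elements we call \emph{slots}. Power relations and profiles on $E$ are defined as before, with slots in place of coalitions. For $U,V\subseteq E$, a relation $\Sigma_1\succ\dots\succ\Sigma_l$ supports, opposes, or abstains on $(U,V)$ according to the lexicographic comparison of $(|\Sigma_j\cap U|)_j$ and $(|\Sigma_j\cap V|)_j$. We write $\langle A\rangle$ for the relation whose only class is $A$. For relations $Z,W$ with disjoint domains, $Z\cdot W$ is the merging sum that places all of $Z$ above all of $W$.

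The Venn diagram of a pair of subsets divides $E$ into four \emph{cells}, and that of a triple into eight. A pair \emph{fits} if each cell has at most $N/4$ slots. A triple \emph{fits} if each cell has at most $N/8$ slots, in which case every pair within it fits. A \emph{realization} of $(U,V)$ by distinct individuals $(x,y)$ is an injection $\iota:E\to\mathcal X$ with
\[x\in\iota(e)\Leftrightarrow e\in U,\qquad y\in\iota(e)\Leftrightarrow e\in V.\]
Realizations of triples are defined likewise. A pair or triple that fits has a realization by any distinct individuals.

Write $U\beats_\pi V$ if $(U,V)$ fits and $xP_{\iota(\pi)}y$ holds for all distinct $x,y$ and all realizations $\iota$ of $(U,V)$ by $(x,y)$. This relation has four properties.
\begin{enumerate}
\item[(V1)] It is asymmetric. Indeed, a realization of $(U,V)$ by $(x,y)$ also realizes $(V,U)$ by $(y,x)$.
\item[(V2)] Slots can be renamed or added. Precisely, let $U\beats_\pi V$, let $(U',V')$ fit in $E'$, and let $f:E\to E'$ be an injection with $f^{-1}(U')=U$ and $f^{-1}(V')=V$. Then $U'\beats_{f(\pi)}V'$, as we see by composing realizations with $f$.
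\item[(V3)] Statements 2 and 3 of Lemma \ref{lem:basic} hold for $\beats$ and any pair that fits. This is because realizations preserve support, opposition, abstention, and merging sums.
\item[(V4)] If $U\beats_\pi V$, $V\beats_\pi V'$, and $(U,V,V')$ fits, then $U\beats_\pi V'$.
\end{enumerate}
To prove (V4), let $\iota$ realize $(U,V')$ by $(x,z)$. Choose a third individual $y$ and a realization $\kappa$ of $(U,V,V')$ by $(x,y,z)$. QT gives $xP_{\kappa(\pi)}z$. Since $\iota=\tau\circ\kappa$ for some $\{x,z\}$-invariant permutation $\tau$, WCA gives $xP_{\iota(\pi)}z$.

\medskip\noindent
\textbf{Step 2: amplification.}

\begin{claim}\label{claim}
For each $t=0,\dots,T$, there are a slot set $E=F\sqcup A$, subsets $U,V\subseteq E$, a linear order $W$ on $F$, and an integer $n\geq1$ such that:
\begin{enumerate}
\item[(a)] each cell of $(U,V)$ contains exactly $(t+1)k/4$ slots of $F$;
\item[(b)] $A$ has no slot in $U\setminus V$, one slot in $V\setminus U$, $L-2+2t$ slots in $U\cap V$, and $L-1$ slots outside $U\cup V$;
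\item[(c)] $U\beats_\pi V$ for $\pi=n\bigl(rW+L^t\langle A\rangle\bigr)$.
\end{enumerate}
\end{claim}

For $t=0$, choose sets satisfying (a) and (b), and let $W$ begin with a slot of $U\setminus V$. The pair fits by \eqref{eq:room}. The profile $rW+\langle A\rangle$ has $r>\beta(R)$ supporters and one opponent, so (c) holds with $n=1$.

Assume the claim for some $t<T$. We work on the slot set $H\sqcup F\sqcup B$, where $H$ and $B$ are new.

\smallskip
\emph{The block $H$.} Let $H=\{h_1,\dots,h_{k-1}\}$. Let $W'$ be the linear order that places $h_1\succ\dots\succ h_{k-1}$ above $W$. Exactly $L$ subsets of $H$ contain precisely one of $h_1,h_2$. List them as $H_1,\dots,H_L$ in decreasing lexicographic order of their indicator vectors.

Choose $H^+,H^-\subseteq H$ with $h_1,h_2\in H^+\setminus H^-$, such that $k/4-1$ slots of $H$ lie in neither set and each of the other three cells has $k/4$ slots. This is possible because $k/4\geq2$. The sequence $H^+,H_1,\dots,H_L,H^-$ is strictly decreasing in the lexicographic order.

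\smallskip
\emph{The block $F$.} Put $U_F=U\cap F$ and $V_F=V\cap F$. By (a) and $8\mid k$, we can choose $G\subseteq F$ containing exactly half of each cell of $(U_F,V_F)$ in $F$.

\smallskip
\emph{The block $B$.} Let $B=B_0\sqcup\{b_1,\dots,b_L\}\sqcup\{b'_1,\dots,b'_L\}$, where $|B_0|=2t$. Define
\begin{align*}
A_i&=B\setminus\{b_i\}&&(1\leq i\leq L),\\
C_j&=B_0\cup\{b'_1,\dots,b'_j\}\cup\{b_{j+1},\dots,b_L\}&&(0\leq j\leq L),\\
C_*&=C_0\cup\{b'_1\}.
\end{align*}
Every $C_j$ has $L+2t$ elements, and $b_i\in C_j$ exactly when $j<i$. Hence
\begin{equation}\label{eq:count}
|A_i\cap C_j|=L+2t-\mathbf 1[j<i],\qquad|A_i\cap C_*|=L+2t=|A_i\cap C_L|.
\end{equation}

\emph{The chain.} For $j\in[L]$, let
\begin{align*}
Y&=H^+\cup G\cup C_0,& U_j&=H_j\cup U_F\cup C_{j-1},\\
Y'&=H^-\cup U_F\cup C_*,& V_j&=H_j\cup V_F\cup C_j.
\end{align*}
We consider the sequence $Y,U_1,V_1,U_2,V_2,\dots,U_L,V_L,Y'$ and the profile
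\[\pi'=2n\Bigl(rW'+L^t\sum_{i=1}^L\langle A_i\rangle\Bigr).\]

Take a triple consisting of $Y$ and two consecutive later terms. Its intersections with $F$ are $G$, $U_F$, and $V_F$, in some order. Each of its cells therefore has $(t+1)k/8$ slots in $F$, and at most $|H|+|B|=k-1+2L+2t$ other slots. By \eqref{eq:room}, this is fewer than $N/8$ in total. So all these triples fit, as do all pairs within them, even if one more slot is added.

We now show that each term of the sequence is related to the next by $\beats_{\pi'}$. There are two cases.
\begin{itemize}
\item Consider $(Y,U_1)$, $(V_j,U_{j+1})$ for $j<L$, or $(V_L,Y')$. The order $W'$ supports the pair because of the block $H$. Every $\langle A_i\rangle$ abstains: in the first two cases the two sets agree on $B$, and in the last case \eqref{eq:count} applies. The assertion follows from (V3).
\item Consider $(U_j,V_j)$. The set $A_j$ has no slot in $U_j\setminus V_j$, the single slot $b'_j$ in $V_j\setminus U_j$, $L-1+2t$ slots in both sets, and $L-1$ in neither. Pick $e_j\in A_j\cap U_j\cap V_j$. By (b), there is a bijection from $A$ to $A_j\setminus\{e_j\}$ that respects cells. Together with the identity on $F$, it gives, by (c) and (V2),
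\[U_j\beats V_j\quad\text{at}\quad n\bigl(rW+L^t\langle A_j\setminus\{e_j\}\rangle\bigr).\]
Both $h_1\succ\dots\succ h_{k-1}$ and $\langle\{e_j\}\rangle$ abstain on $(U_j,V_j)$. Merge the former into each copy of $W$, and the latter into each of the other relations. By (V3), $U_j\beats V_j$ at $2n(rW'+L^t\langle A_j\rangle)$. By \eqref{eq:count}, every $\langle A_i\rangle$ with $i\neq j$ abstains. So (V3) gives $U_j\beats_{\pi'}V_j$.
\end{itemize}
Applying (V4) along the sequence, always with $Y$ as the first member of the triple, we obtain $Y\beats_{\pi'}Y'$.

\smallskip
\emph{Making the opponents identical.} Add a slot $h_k$ lying in neither $Y$ nor $Y'$, and let $W''=W'\cdot\langle\{h_k\}\rangle$. The pair $(Y,Y')$ still fits, and $\langle\{h_k\}\rangle$ abstains on it. Each $b_i$ lies in $Y\cap Y'$, so $\langle\{b_i\}\rangle$ abstains too. Moreover, $\langle B\rangle\in\langle A_i\rangle\oplus\langle\{b_i\}\rangle$ for every $i$. By (V2) and (V3),
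\[Y\beats Y'\quad\text{at}\quad4n\bigl(rW''+L^{t+1}\langle B\rangle\bigr).\]

This is (c) for $t+1$, with $F\cup H\cup\{h_k\}$, $B$, $Y$, $Y'$, and $W''$ in the roles of $F$, $A$, $U$, $V$, and $W$. Each cell of $(Y,Y')$ has $(t+1)k/4$ slots in $F$, by the choice of $G$, and $k/4$ slots in $H\cup\{h_k\}$. This gives (a). In $B$, no slot lies in $Y\setminus Y'$, only $b'_1$ lies in $Y'\setminus Y$, the $L+2t$ slots of $C_0$ lie in both sets, and $b'_2,\dots,b'_L$ lie in neither. This gives (b) and proves Claim \ref{claim}.

\medskip\noindent
\textbf{Step 3: a symmetric profile.} Take the objects of Claim \ref{claim} for $t=T$. Let $e$ be the slot of $A$ in $V\setminus U$. Add a new slot $\bar e$, and put it in $U$ but not in $V$. Since $|A|=2L+2T-2$, each cell now has at most $(T+1)k/4+2L+2T$ slots. By \eqref{eq:room} the pair still fits, so (c) remains true by (V2).

By (a), there is an involution $\rho$ of the slots that exchanges $e$ with $\bar e$, exchanges the slots of $F$ in $U\setminus V$ with those in $V\setminus U$, and fixes all other slots. It exchanges $U$ and $V$. Define
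\[Q=\langle\rho(A)\rangle\cdot\langle\{e\}\rangle\cdot W,\qquad\text{so that}\qquad\rho(Q)=\langle A\rangle\cdot\langle\{\bar e\}\rangle\cdot\rho(W).\]
The relation $Q$ is a merging sum of $W$ and $\langle\rho(A)\rangle\cdot\langle\{e\}\rangle$. The relation $\rho(Q)$ is a merging sum of $\langle A\rangle$ and $\langle\{\bar e\}\rangle\cdot\rho(W)$. Both added relations support $(U,V)$, since their best classes contain $\bar e$ and no slot of $V\setminus U$. By (c) and (V3),
\[U\beats V\quad\text{at}\quad2n\bigl(rQ+L^T\rho(Q)\bigr).\]

Suppose $r\leq L^T$. Since $Q$ supports $(U,V)$, (V3) lets us add copies of it. We obtain $U\beats_{\pi^*}V$ for $\pi^*=2nL^T(Q+\rho(Q))$. But $\rho(\pi^*)=\pi^*$, so (V2) gives $V\beats_{\pi^*}U$, contradicting (V1). Hence $\lfloor\beta(R)\rfloor+1=r>L^T$, and so $\beta(R)\geq L^T$.\qed

\end{document}
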